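\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathsf F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal Free Energy Subadditivity for Gaussian Quantum Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellke proved that the expected free energy of a symmetric Gaussian Hamiltonian, classical or quantum, is subadditive in its covariance. In the classical case it is now known to be concave as well. We determine exactly what holds in the quantum case when locality and total variance are unrestricted. We prove a stronger inequality, and construct models with independent Gaussian couplings whose limiting free energy is any prescribed function obeying this inequality and positivity of entropy. The limits that occur are precisely the suprema of sums of random energy model curves. In particular the energy can double at a phase transition, and for $n$ independent summands concavity holds only up to the sharp factor $n+\frac14$. For $k$-local qubit models with arbitrary coupling variances, the best such factor lies between $3^{k-1}$ and $3^k$. We also exhibit latent heat in a quartic SYK model with non-uniform variances.
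\end{abstract}

\section{A Sharp Subadditivity Result}

Symmetry in the law of a random Hamiltonian forces relations among its free energies at different coupling strengths. This paper finds all such relations, in the limit of large systems, for quantum Hamiltonians with Gaussian disorder.

We first fix the setting. The free energy of a random $d\times d$ Hermitian matrix $M$ is
\[
 \F(M)=\E\log\big(\Tr(e^M)/d\big).
\]
Functions on a finite set are identified with diagonal matrices, so this covers classical Hamiltonians. A \emph{Gaussian system} is a tuple $(M_1,\dots,M_n)$ of independent centered Gaussian Hermitian matrices of the same size. For $\beta\in\R_+^n=[0,\infty)^n$ we set
\[
 M(\beta)=\sum_{i=1}^n\beta_iM_i,\qquad F(\beta)=\F(M(\beta)).
\]
Following Sellke \cite{Sel}, we call the system \emph{symmetric} if there is a compact group $\mathcal G\subseteq U(d)$ with two properties. First, $UM_iU^{-1}$ has the law of $M_i$ for all $i$ and $U\in\mathcal G$. Second, for each $\beta$ the Haar average of $Ue^{M(\beta)}U^{-1}$ is almost surely a multiple of the identity. Averaging over $\mathcal G$ then gives
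\begin{equation}\label{eq:flat}
 \E\big[e^{M(\beta)}/\Tr e^{M(\beta)}\big]=I/d.
\end{equation}
The main examples are \emph{Pauli systems} on $N$ qubits. Here $d=2^N$ and $M_i=\sum_PJ_{i,P}P$, where $P$ ranges over the strings in $\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes N}$ and the $J_{i,P}$ are independent centered Gaussians with arbitrary variances. These are symmetric under the Pauli group. They include Ising mixed $p$-spin models and the quantum SK model with Gaussian transverse field. By the Jordan--Wigner transformation they also include the SYK model.

For symmetric systems, \cite[Theorem 3.1]{Sel} gives
\begin{equation}\label{eq:sellke}
 F(\beta)\le F(\beta^1)+F(\beta^2)\qquad\text{if }\beta_i^2=(\beta^1_i)^2+(\beta_i^2)^2\text{ for all }i,
\end{equation}
where superscripts on the right label two vectors. More is now known classically. Boursier, Chen, Ho, Issa and Mourrat \cite[Proposition 5.5]{BCHIM} proved the following.
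\begin{quote}
(C)\quad For centered Gaussian fields $H$ on a finite set, $\F(H)$ is concave on the set of covariance matrices invariant under a given transitive group.
\end{quote}
Thus a classical symmetric free energy is concave in the squared inverse temperature. It is also convex in the inverse temperature, so any limit of such functions is differentiable on $(0,\infty)$. In other words there is no latent heat.

We ask how far \eqref{eq:sellke} can be improved in its original quantum generality. Our first result is an improvement, and our main result shows that it is the last one. Below $\odot$ is the coordinatewise product, and vectors are compared coordinatewise.

\begin{theorem}\label{thm:ineq}
Let $F$ be the free energy of a symmetric Gaussian system. For any finite family of $\alpha_j\ge0$, $\beta^{(j)}\in\R_+^n$ and $r^{(j)}\in[0,1]^n$,
\begin{equation}\label{eq:S}
 \sum_j\alpha_j\,r^{(j)}\odot r^{(j)}\le\mathbf 1
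 \quad\Longrightarrow\quad
 F\Big(\sum_j\alpha_j\,r^{(j)}\odot\beta^{(j)}\Big)\le\sum_j\alpha_jF(\beta^{(j)}).
\end{equation}
\end{theorem}

\begin{proof}
For a density matrix $\omega$ let $\Phi(\omega)=\log d+\Tr(\omega\log\omega)$. The Gibbs variational principle says that
\begin{equation}\label{eq:gibbs}
 \log\big(\Tr(e^A)/d\big)\ge\Tr(\omega A)-\Phi(\omega),
\end{equation}
with equality for $\omega=e^A/\Tr e^A$. Put $\beta=\sum_j\alpha_jr^{(j)}\odot\beta^{(j)}$, let $\rho$ be the Gibbs state of $M(\beta)$, and define
\[
 a_i=\E\Tr(\rho M_i),\qquad
 s_i=\E\Phi\big(\E[\rho\mid M_1,\dots,M_i]\big)-\E\Phi\big(\E[\rho\mid M_1,\dots,M_{i-1}]\big).
\]
Convexity of $\Phi$ gives $s_i\ge0$. Since $\Phi(\E\rho)=0$ by \eqref{eq:flat}, we have $F(\beta)=\sum_i(a_i\beta_i-s_i)$. We claim that
\begin{equation}\label{eq:touch}
 F(\beta')\ge\sum_{i=1}^n\big(r_ia_i\beta_i'-r_i^2s_i\big)\qquad\text{for all }\beta'\in\R_+^n,\ r\in[0,1]^n.
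\end{equation}
Taking $(\beta',r)=(\beta^{(j)},r^{(j)})$ and summing with weights $\alpha_j$ then proves the theorem.

To prove the claim, write $M_i=\sum_{l=1}^LM_{i,l}$, where the $M_{i,l}$ are independent with the law of $M_i/\sqrt L$. For $T\subseteq[n]\times[L]$, let $\E_T$ denote conditional expectation given $(M_t)_{t\in T}$. Set $\rho_T=\E_T\rho$ and $\chi(T)=\E\Phi(\rho_T)$, so $\chi(\emptyset)=0$. In terms of the relative entropy $S(\omega\|\omega')=\Tr\omega(\log\omega-\log\omega')$,
\[
 \chi(T\cup\{t\})-\chi(T)=\E\,S(\rho_{T\cup\{t\}}\|\rho_T).
\]
If $T\subseteq T'$ and $t\notin T'$, then $(\rho_{T\cup\{t\}},\rho_T)=\E_{T\cup\{t\}}(\rho_{T'\cup\{t\}},\rho_{T'})$ by independence. Relative entropy is jointly convex \cite{Lin}, so Jensen's inequality yields
\begin{equation}\label{eq:super}
 \chi(T\cup\{t\})-\chi(T)\le\chi(T'\cup\{t\})-\chi(T').
\end{equation}
Let $\delta_{i,l}$ be the increment of $\chi$ when $(i,l)$ is added to the set of all its lexicographic predecessors. Then $\sum_l\delta_{i,l}=s_i$. Moreover $\delta_{i,l}$ is nondecreasing in $l$, by \eqref{eq:super} and the exchangeability of $M_{i,1},\dots,M_{i,L}$.

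Now fix $k_1,\dots,k_n\in[L]$, and let $r_i=\sqrt{k_i/L}$ and $T=\{(i,l):l\le k_i\}$. Adding the elements of $T$ in lexicographic order and using \eqref{eq:super} again,
\[
 \chi(T)\le\sum_i\sum_{l\le k_i}\delta_{i,l}\le\sum_ir_i^2s_i.
\]
The matrices $M_i'=r_i^{-1}\sum_{l\le k_i}M_{i,l}$ have the same joint law as the $M_i$. Exchangeability gives
\[
 \E\Tr(\rho_TM_i')=\E\Tr(\rho M_i')=r_i^{-1}(k_i/L)a_i=r_ia_i.
\]
Applying \eqref{eq:gibbs} with $A=\sum_i\beta_i'M_i'$ and $\omega=\rho_T$ proves \eqref{eq:touch} for this $r$. Such $r$ are dense, and $a_i,s_i$ do not depend on $L$, so the claim follows.
\end{proof}

Taking all $r^{(j)}=\mathbf 1$ in \eqref{eq:S} gives convexity of $F$. A single term with $\alpha_1=1$ gives coordinatewise monotonicity. The choice $r^{(j)}_i=\beta^{(j)}_i/\beta_i$, with $0/0=0$, gives
\begin{equation}\label{eq:frac}
 F(\beta)\le\sum_j\alpha_jF(\beta^{(j)})\qquad\text{if all }\beta^{(j)}\le\beta\text{ and }\sum_j\alpha_j\,\beta^{(j)}\odot\beta^{(j)}=\beta\odot\beta.
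\end{equation}
With unit weights this is \eqref{eq:sellke}.

One more constraint needs no symmetry and expresses positivity of entropy. Since $\Tr e^{2A}\le(\Tr e^A)^2$, the free energy per qubit $f=F/N$ in dimension $2^N$ satisfies
\begin{equation}\label{eq:E}
 f(2\beta)\le2f(\beta)+\log2.
\end{equation}

The bound \eqref{eq:touch} points to the extremal examples. For $a,s,x\ge0$ let
\[
 R_{a,s}(x)=\max_{0\le r\le1}(rax-r^2s)=
 \begin{cases}a^2x^2/(4s),&ax<2s,\\ ax-s,&ax\ge2s.\end{cases}
\]
This is the free energy of the random energy model (REM) \cite{Der}, \cite[Chapter 9]{Bov}. Precisely, if $s>0$ and $h$ consists of $e^{sN+o(N)}$ independent $\mathcal N(0,Na^2/(2s))$ variables, then
\begin{equation}\label{eq:rem}
 \F(xh)/N\to R_{a,s}(x).
\end{equation}
A \emph{REM sum} is a function $\beta\mapsto\sum_{i=1}^nR_{a_i,s_i}(\beta_i)$ with $a_i,s_i\ge0$ and $\sum_is_i\le\log2$. Our main result is the following.

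\begin{theorem}\label{thm:main}
For $f:\R_+^n\to\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] There are symmetric Gaussian systems in dimensions $2^N$ with $F_N/N\to f$ pointwise.
\item[(b)] $f$ satisfies \eqref{eq:S} and \eqref{eq:E}.
\item[(c)] $f$ is the supremum of a nonempty family of REM sums.
\item[(d)] There are Pauli systems on $N$ qubits with $F_N/N\to f$ pointwise.
\end{enumerate}
\end{theorem}

No bound on locality or total variance is imposed in (a) or (d). REM sums are limits of classical symmetric free energies, and (c) is preserved by finite-valued suprema. Hence \emph{the quantum limits are exactly the finite-valued suprema of classical limits}. By (C), the classical limits are not even closed under taking the maximum of two.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:construct} and derive sharp constants from it in Section~\ref{sec:examples}. Section~\ref{sec:local} treats interactions of bounded order.

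\begin{remark}
Concavity in the squared inverse temperature was conjectured by Guerra for the limiting mixed $p$-spin free energy and proved by Auffinger and Chen \cite{AC}. Statement (C) extends it to finite systems and general invariant covariances.

The closest precedent for our construction is the REM in a transverse field, whose limiting free energy is the maximum of those of its two terms. This was found by Goldschmidt \cite{Gol} and proved by Manai and Warzel, who also treat i.i.d.\ fields and hierarchical potentials \cite[Theorem 1.2]{MW}. The failure of (C) for quantum systems, and the existence of first-order transitions, can already be read off from their formula. Competition between non-commuting families of terms is also used in \cite{HS} to encode Ising spins. What Theorem~\ref{thm:main} adds is a complete list of the constraints, with models attaining every function that satisfies them.

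The entropy estimate in our proof of Theorem~\ref{thm:ineq} follows the standard route to Han's and Shearer's inequalities \cite{MT}. See \cite{CT} for related tensorization of matrix entropies.
\end{remark}

\section{Realizing Every Admissible Free Energy}\label{sec:construct}

In Theorem~\ref{thm:main}, the implication (d)$\Rightarrow$(a) is immediate, and we have just proved (a)$\Rightarrow$(b). The rest reduces to two propositions.

\begin{proposition}\label{prop:dual}
If $f:\R_+^n\to\R$ satisfies \eqref{eq:S} and \eqref{eq:E}, then for each $\beta\in\R_+^n$ some REM sum lies below $f$ and equals $f$ at $\beta$.
\end{proposition}

\begin{proposition}\label{prop:max}
Let $f_1,\dots,f_K$ be REM sums whose parameters $s_i$ are all positive, and let $D=2^\ell\ge K$. There are Pauli systems on $N$ qubits such that for every $\beta\in\R_+^n$,
\[
 \max_kf_k(\beta)-o(1)\le F_N(\beta)/N\le(1+KD^{-1/4})\max_kf_k(\beta)+o(1)\qquad\text{as }N\to\infty.
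\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:dual} gives (b)$\Rightarrow$(c). Assume (c). On a finite set of points, $f$ is approximated arbitrarily well by the maximum of finitely many REM sums. Replacing each $s_i$ by $(1-\eps)s_i+\eps(\log2)/n$ makes it positive and changes a REM sum uniformly by at most $2\eps\log 2$. Proposition~\ref{prop:max} with large $D$ and a diagonal argument therefore give Pauli systems with $F_N/N\to f$ at all rational points of $\R_+^n$.

The function $f(|\beta_1|,\dots,|\beta_n|)$ is finite and convex on $\R^n$, so $f$ is continuous. Each $F_N$ is coordinatewise nondecreasing, so the convergence extends to all of $\R_+^n$. This proves (d).
\end{proof}

\subsection{Duality}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
A single term with $r^{(1)}=0$ in \eqref{eq:S} gives $f(0)\le\alpha f(\beta')$ for all $\alpha\ge0$ and all $\beta'$. Hence $f\ge0$. As noted above, \eqref{eq:S} also makes $f$ nondecreasing. For $x\in\R^n$ and $y\in(0,\infty)^n$ define
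\[
 \Psi(x,y)=\inf\Big\{\sum_j\alpha_jf(\beta^{(j)}):\ \sum_j\alpha_j\,r^{(j)}\odot\beta^{(j)}\ge x,\ \ \sum_j\alpha_j\,r^{(j)}\odot r^{(j)}\le y\Big\},
\]
the infimum being over finite families as in Theorem~\ref{thm:ineq}. One term with $\alpha_1=\min_iy_i$, $r^{(1)}=\mathbf 1$ and large $\beta^{(1)}$ is feasible, so $0\le\Psi<\infty$. Scaling the weights shows that $\Psi$ is positively homogeneous, and concatenating families shows that it is subadditive. It is nondecreasing in $x$ and nonincreasing in $y$. By \eqref{eq:S} and the monotonicity of $f$, we have $\Psi(\beta,\mathbf 1)=f(\beta)$.

Thus $\Psi$ is a finite convex function on an open set, and has a subgradient $(a,-s)$ at $(\beta,\mathbf 1)$. Its monotonicity gives $a,s\ge0$. Homogeneity gives
\[
 a\cdot x-s\cdot y\le\Psi(x,y),\qquad a\cdot\beta-\sum_is_i=f(\beta).
\]
For $r\in(0,1]^n$ we have $\Psi(r\odot\beta',r\odot r)\le f(\beta')$. Optimizing over $r$ shows that $\sum_iR_{a_i,s_i}(\beta_i')\le f(\beta')$, and $r=\mathbf 1$ gives equality at $\beta'=\beta$. Finally,
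\[
 2f(\beta)+\sum_is_i=2a\cdot\beta-\sum_is_i\le f(2\beta)\le2f(\beta)+\log2,
\]
so $\sum_is_i\le\log2$.
\end{proof}

\subsection{Taking Maxima with Finitely Many Qubits}

We couple a large classical system to a fixed number of qubits, which we call the \emph{selector}. The first lemma says that the selector takes whichever state maximizes the classical free energy. The second will show that it can switch on essentially only one of $K$ Hamiltonians at a time.

\begin{lemma}\label{lem:selector}
Fix Hermitian $D\times D$ matrices $A_1,\dots,A_m$, and let
\[
 W=\{(\Tr\omega A_1,\dots,\Tr\omega A_m):\omega\text{ a density matrix}\}.
\]
For each $N$ let $h=(h_1,\dots,h_m):\Sigma_N\to\R^m$ be a centered Gaussian field, with $\log|\Sigma_N|=O(N)$ and $\max_\sigma\E|h(\sigma)|^2=O(N)$. Then
\[
 \F\Big(\sum_jA_j\otimes h_j\Big)=\max_{u\in W}\F(u\cdot h)+o(N).
\]
\end{lemma}

\begin{proof}
The matrix is block diagonal. Its block $B_\sigma=\sum_jh_j(\sigma)A_j$ has largest eigenvalue $\max_{u\in W}u\cdot h(\sigma)$. Hence $\Tr e^{B_\sigma}\ge e^{u\cdot h(\sigma)}$ for each $u\in W$, which gives the lower bound with error $\log D$.

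For the upper bound let $W_\eps\subseteq W$ be a finite $\eps$-net. Then
\[
 D^{-1}\Tr e^{B_\sigma}\le e^{\eps\max_\tau|h(\tau)|}\sum_{u\in W_\eps}e^{u\cdot h(\sigma)}.
\]
Writing $Y_u=\log\big(|\Sigma_N|^{-1}\sum_\sigma e^{u\cdot h(\sigma)}\big)$, the free energy is therefore at most
\[
 \E\max_{u\in W_\eps}Y_u+\log|W_\eps|+\eps\,\E\max_\tau|h(\tau)|.
\]
The usual bound on Gaussian maxima gives $\E\max_\tau|h(\tau)|=O(N)$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Y_u\le\max_\sigma\operatorname{Var}(u\cdot h(\sigma))=O(N)$. So the first term is at most $\max_{u\in W}\E Y_u+O(|W_\eps|\sqrt N)$. Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

Orthonormal bases of $\C^D$, with rank one projections $(\Pi_{k,x})_{x\in[D]}$ for $k\in[K]$, are \emph{mutually unbiased} if $\Tr(\Pi_{k,x}\Pi_{l,y})=1/D$ whenever $k\ne l$. The next lemma is an uncertainty principle, proved by a standard bound on sums of positive operators (compare \cite{TFKW}).

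\begin{lemma}\label{lem:mub}
Given $K$ mutually unbiased bases and a density matrix $\omega$, let $p_k(x)=\Tr(\omega\Pi_{k,x})$. Then
\[
 \sum_{k=1}^K\|p_k\|_2\le1+KD^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $B_k=\|p_k\|_2^{-1}\sum_xp_k(x)\Pi_{k,x}$. The left side equals $\Tr(\omega\sum_kB_k)\le\|\sum_kB_k\|$. We have $B_k\succeq0$ and $\Tr B_k^2=1$. For $k\ne l$, the number $\|B_k^{1/2}B_l^{1/2}\|^2$ is the spectral radius of $B_kB_l$, so it is at most
\[
 \|B_kB_l\|\le\big(\Tr B_k^2B_l^2\big)^{1/2}=D^{-1/2}.
\]
Write $\sum_kB_k=VV^*$ for the block row $V=(B_1^{1/2},\dots,B_K^{1/2})$. The diagonal blocks of $V^*V$ have norm at most $1$, and the others have norm at most $D^{-1/4}$. Thus $\|VV^*\|=\|V^*V\|\le1+KD^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
The non-identity Pauli strings on $\ell$ qubits can be partitioned into $D+1$ commuting classes of size $D-1$, whose joint eigenbases are mutually unbiased \cite{BBRV}. Let $(\Pi_{k,x})$ be $K$ of these bases. The first $\ell$ qubits form the selector, and the others are indexed by $\Sigma_N=\{-1,1\}^{N-\ell}$.

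Write $f_k(\beta)=\sum_iR_{a_{k,i},s_{k,i}}(\beta_i)$. For each $k$, choose disjoint sets $T_{k,1},\dots,T_{k,n}\subseteq[N-\ell]$ with
\[
 |T_{k,i}|=\lfloor(N-\ell)s_{k,i}/\log2\rfloor.
\]
Sets with different $k$ may overlap. Let $h_{k,i,x}:\Sigma_N\to\R$ depend only on the spins in $T_{k,i}$, with an independent $\mathcal N(0,Na_{k,i}^2/(2s_{k,i}))$ value for each configuration of those spins. Take these fields independent over $(k,i,x)$, and set
\begin{equation}\label{eq:model}
 M_i=\sum_{k=1}^K\sum_{x=1}^D\Pi_{k,x}\otimes h_{k,i,x}.
\end{equation}

We first check that this is a Pauli system. For fixed $(k,i)$, the inner sum is a combination of $D2^{|T_{k,i}|}$ mutually orthogonal projections of equal rank, with i.i.d.\ Gaussian coefficients. It is therefore an isotropic Gaussian vector in their real span, for the Hilbert--Schmidt inner product. This span has another orthogonal basis, formed by the strings $P\otimes\prod_{v\in S}\sigma_v^z$ with $S\subseteq T_{k,i}$ and $P$ either the identity or in the $k$-th class. The coefficients in that basis are again independent Gaussians. Summing over $k$ preserves this property.

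Now fix $\beta$ and apply Lemma~\ref{lem:selector} to the matrices $\Pi_{k,x}$. With $p_k$ as in Lemma~\ref{lem:mub},
\[
 F_N(\beta)=\max_\omega\F\Big(\sum_kH_k^\omega\Big)+o(N),\qquad H_k^\omega=\sum_i\beta_i\sum_xp_k(x)h_{k,i,x}.
\]
The classical fields $H_k^\omega$ are independent and invariant in law under spin flips. Each has the law of $\|p_k\|_2H_k$, where $H_k=\sum_i\beta_ih_{k,i,1}$. The summands of $H_k$ involve disjoint sets of spins, so $\F(H_k)/N\to f_k(\beta)$ by \eqref{eq:rem}.

For the lower bound take $\omega=\Pi_{k,1}$, so that $H_k^\omega=H_k$. The other fields are independent of $H_k$ and centered, so Jensen's inequality gives $\F(\sum_lH_l^\omega)\ge\F(H_k)$.

For the upper bound let $\omega$ be arbitrary. We use subadditivity \eqref{eq:sellke}, then convexity together with $\F(0)=0$ and $\|p_k\|_2\le1$, and finally Lemma~\ref{lem:mub}:
\[
 \F\Big(\sum_kH_k^\omega\Big)\le\sum_k\F\big(\|p_k\|_2H_k\big)\le\sum_k\|p_k\|_2\,\F(H_k)\le(1+KD^{-1/4})\max_k\F(H_k).\qedhere
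\]
\end{proof}

\section{Examples}\label{sec:examples}

Call $f$ \emph{attainable} if it satisfies the equivalent conditions of Theorem~\ref{thm:main}. Extremal questions about Gaussian quantum free energies now become elementary questions about attainable functions.

\subsection{Dependence on the Temperature}

\begin{corollary}\label{cor:one}
A function $f:\R_+\to\R_+$ is attainable if and only if it is convex, $f(0)=0$, the ratio $f(\beta)/\beta^2$ is nonincreasing, and \eqref{eq:E} holds. In this case
\[
 f'(\beta+)\le2f'(\beta-)\qquad\text{for all }\beta>0,
\]
and the factor $2$ is attained.
\end{corollary}

\begin{proof}
The ratio is nonincreasing by \eqref{eq:frac} with a single term, and the other conditions are clearly necessary. Conversely, assume the conditions and let $ax-s$ be a supporting line of $f$ at some $\beta>0$. Then $a,s\ge0$ since $f\ge0=f(0)$, and $s\le\log2$ by the last display in the proof of Proposition~\ref{prop:dual}. For $0<r\le1$,
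\[
 f(x)\ge r^2f(x/r)\ge rax-r^2s.
\]
So $R_{a,s}\le f$, with equality at $\beta$ and at $0$. Hence $f$ is attainable.

Monotonicity of the ratio and convexity give $f'(\beta+)\le2f(\beta)/\beta\le2f'(\beta-)$. For sharpness, let $L>1$ and $\eps=(\log2)/L$. The attainable function $f_L=\max(R_{\eps,0},R_{2\eps\sqrt L,\,\eps L})$ satisfies
\begin{equation}\label{eq:fL}
 f_L(\beta)=\eps\max(\beta,\beta^2),\qquad0\le\beta\le\sqrt L,
\end{equation}
and its derivative doubles at $\beta=1$.
\end{proof}

Any countable set $\{b_j\}\subseteq(0,\infty)$ is the set of first-order transitions of some attainable function. Indeed, take $w_j>0$ with $\sum_jw_j(1+b_j)\le\log2$ and let $f(\beta)=\beta+\sum_jw_j(\beta-b_j)_+$. Then $\beta f'(\beta+)\le2\beta\le2f(\beta)$ and $f(2\beta)-2f(\beta)\le\sum_jw_jb_j$, so Corollary~\ref{cor:one} applies.

\subsection{Distance from Concavity}

Let $G(t)=F(\sqrt{t_1},\dots,\sqrt{t_n})$ be the free energy as a function of the variances. For classical systems with a transitive symmetry, (C) says that $\E G(t)\le G(\E t)$ for random $t$. The quantum statement is as follows.

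\begin{corollary}\label{cor:defect}
For every symmetric Gaussian system with $n$ summands, and every random $t\in\R_+^n$ taking finitely many values,
\[
 \E G(t)\le\big(n+\tfrac14\big)G(\E t).
\]
For each $n\ge1$ the constant is best possible, even among Pauli systems.
\end{corollary}

\begin{proof}
We may assume that $\bar t=\E t$ is nonzero. Let $\theta=\max\{t_i/\bar t_i:\bar t_i>0\}$, so that $t\le\theta\bar t$ almost surely and $\E\theta\le n$. Using convexity when $\theta\le1$ and \eqref{eq:frac} when $\theta\ge1$,
\[
 G(t)\le G(\theta\bar t)\le\max(\sqrt\theta,\theta)\,G(\bar t)\le\big(\theta+\tfrac14\big)G(\bar t).
\]
Taking expectations proves the bound.

For sharpness, take $L>n$ and realize $f(\beta)=\max_if_L(\beta_i)$ by Theorem~\ref{thm:main}. Let $\mathbf e_i$ be the coordinate vectors. Let $t=L\mathbf e_1$ with probability $3/(4L)$, let $t=L\mathbf e_i$ with probability $1/L$ for each $i\ge2$, and otherwise let $t=\mathbf e_1/4$. Then $\E t\le\mathbf 1$. By \eqref{eq:fL},
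\[
 \lim_{N\to\infty}\frac{G_N(\E t)}N\le\eps,\qquad
 \lim_{N\to\infty}\frac{\E G_N(t)}N\ge\eps\Big(n-\frac14+\frac{1-n/L}2\Big).
\]
Now let $L\to\infty$.
\end{proof}

\section{Specialization to Local Hamiltonians}\label{sec:local}

The Hamiltonians \eqref{eq:model} have interactions of unbounded order. To get local examples we replace the REMs by independent spins. Fix Pauli strings $P_1,\dots,P_m$ on a selector, numbers $b_j\ge0$ and positive integers $w_j$. Give $P_j$ its own $w_jN$ additional qubits, and set
\begin{equation}\label{eq:star}
 M=\sum_{j=1}^mb_j\sum_{l=1}^{w_jN}g_{j,l}\,P_j\,\sigma^z_{j,l}
\end{equation}
with i.i.d.\ standard Gaussians $g_{j,l}$. These interactions have bounded order, although each selector qubit may take part in order $N$ of them. Let $\phi(x)=\E\log\cosh(xg)$ for standard Gaussian $g$. Lemma~\ref{lem:selector} gives
\begin{equation}\label{eq:starlimit}
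 \lim_{N\to\infty}\frac{\F(M)}N=\max_\omega\sum_jw_j\,\phi\big(b_j\Tr\omega P_j\big).
\end{equation}
We will use the bound $\phi(x)\le x^2/2$ and the expansions
\begin{equation}\label{eq:phi}
 \phi(x)=\frac{x^2}2-\frac{x^4}4+O(x^6),\qquad x\phi'(x)-2\phi(x)=-\frac{x^4}2+O(x^6).
\end{equation}
We also use that pairwise anticommuting strings $Q_j$ satisfy $\sum_j(\Tr\omega Q_j)^2\le1$. This holds because $(\sum_ju_jQ_j)^2=|u|^2I$ for all real $u$.

\subsection{Application to $k$-Local Spin Glasses}

Given variances $c=(c_P)$, write $F[c]=\F(\sum_P\sqrt{c_P}\,g_PP)$. Let $|P|$ be the number of non-identity factors of $P$. Let $C_k$ be the smallest constant such that
\[
 \E F[c]\le C_kF[\E c]
\]
for any number of qubits and any random $c$ that takes finitely many values and vanishes on all $P$ with $|P|>k$. Unlike in Corollary~\ref{cor:defect}, the number of summands is now unbounded.

\begin{theorem}
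For every $k\ge1$ we have $3^{k-1}\le C_k\le3^k$.
\end{theorem}

The upper bound uses random Pauli bases, as in product state approximations to ground states \cite{BGKT}. The lower bound uses the ternary tree strings of \cite{JKMN}, and is related to the commutation index of local Pauli strings \cite{ACKK}.

\begin{proof}
On $N$ qubits and for $\xi\in\{x,y,z\}^N$, write $P\sim\xi$ if the factor of $P$ at each site $v$ is $I$ or $\sigma^{\xi_v}$. Let $c^\xi_P=c_P1_{P\sim\xi}$ and $\bar F[c]=3^{-N}\sum_\xi F[c^\xi]$. Each $c^\xi$ defines a classical model invariant in law under spin flips, so $\bar F$ is concave by (C). Monotonicity gives $\bar F\le F$.

Next apply Theorem~\ref{thm:ineq} with one summand $g_PP$ for each $|P|\le k$, and with
\[
 \alpha_\xi=3^{k-N},\qquad\beta^{(\xi)}_P=\sqrt{c_P^\xi},\qquad r^{(\xi)}_P=3^{|P|-k}1_{P\sim\xi}.
\]
Exactly $3^{N-|P|}$ words satisfy $P\sim\xi$. Hence $\sum_\xi\alpha_\xi r_P^{(\xi)}\beta_P^{(\xi)}=\sqrt{c_P}$ and $\sum_\xi\alpha_\xi(r_P^{(\xi)})^2=3^{|P|-k}\le1$. We obtain $F\le3^k\bar F$, and so
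\[
 \E F[c]\le3^k\,\E\bar F[c]\le3^k\bar F[\E c]\le3^kF[\E c].
\]

The lower bound is trivial for $k=1$. Otherwise let $p=k-1$ and $\Gamma=\mathbb Z/3^p\mathbb Z$, and index the selector qubits by $[p]\times\Gamma$. For $s\in[p]$ fix an injection $\iota_s:\{x,y,z\}^{s-1}\to\Gamma$. For $\xi\in\{x,y,z\}^p$ and $v\in\Gamma^p$ define
\[
 P_{\xi,v}=\prod_{s=1}^p\sigma^{\xi_s}_{(s,\;v_s+\iota_s(\xi_1,\dots,\xi_{s-1}))}.
\]
Suppose that $\xi$ and $\xi'$ first differ at position $s$. Then the factors of $P_{\xi,v}$ and $P_{\xi',v}$ agree before $s$, anticommute at $s$, and act on different qubits after $s$. So for fixed $v$ these strings pairwise anticommute. For fixed $\xi$, on the other hand, one product state gives every $P_{\xi,v}$ expectation $1$.

Attach $N$ qubits to each $P_{\xi,v}$ as in \eqref{eq:star}, which produces strings with $|P|=k$. Choose $\xi$ uniformly at random. Let $c$ equal $\eps^2$ on the terms with that $\xi$, and $0$ on all others. By \eqref{eq:starlimit},
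\[
 \lim_{N\to\infty}\frac{\E F[c]}N=|\Gamma|^p\phi(\eps),\qquad
 \lim_{N\to\infty}\frac{F[\E c]}N\le\frac{\eps^2}{2\cdot3^p}\max_\omega\sum_{v,\xi}(\Tr\omega P_{\xi,v})^2\le\frac{\eps^2|\Gamma|^p}{2\cdot3^p}.
\]
Letting $\eps\to0$ gives $C_k\ge3^p$.
\end{proof}

\subsection{Application to the Quantum SK Model}

The quantum SK Hamiltonian of \cite{Sel} is
\[
 M=\frac\beta{\sqrt N}\sum_{i,j=1}^NJ_{i,j}\sigma_i^z\sigma_j^z+h\sum_{i=1}^NJ_i\sigma_i^x
\]
with i.i.d.\ standard Gaussian couplings. Its free energy is subadditive in $(\beta^2,h^2)$ by \cite[Corollary 3.2]{Sel}. Concavity fails here without any selector.

\begin{proposition}
For each $N\ge6$, the quantum SK free energy is not jointly concave in $(\beta^2,h^2)$.
\end{proposition}

\begin{proof}
The terms $i=j$ are centered multiples of the identity and can be dropped. For traceless $M$, with $\mu_j=\Tr(M^j)/d$, the cumulant expansion gives
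\[
 \log\big(\Tr(e^M)/d\big)=\frac{\mu_2}2+\frac{\mu_3}6+\frac{\mu_4-3\mu_2^2}{24}+O(\|M\|^5).
\]
By Wick's formula, at fixed $N$ and as $c\to0$,
\[
 F[c]=\frac12\sum_Pc_P-\frac14\sum_Pc_P^2-\frac16\sum_{\{P,Q\}:\,PQ=-QP}c_Pc_Q+O(|c|^{5/2}).
\]
Put $(t_1,t_2)=(\beta^2,h^2)$. The variance is $2t_1/N$ on each $\sigma_i^z\sigma_j^z$ with $i<j$, and $t_2$ on each $\sigma^x_i$. So the quadratic part is
\[
 -\frac{N-1}{2N}t_1^2-\frac{N-1}3t_1t_2-\frac N4t_2^2.
\]
If the free energy were concave, then subtracting its linear part and rescaling would show that this form is concave. But its discriminant $(N-1)^2/9-(N-1)/2$ is positive for $N\ge6$.
\end{proof}

\subsection{Application to the SYK Model}

Finally we consider SYK models with arbitrary coupling variances, as in \cite[Remark 3.7]{Sel}. A quadratic Majorana Hamiltonian has normalized partition function $\prod_j\cosh(\beta\lambda_j)$ for some real $\lambda_j$. Its free energy is thus concave in $\beta^2$, and there is no latent heat. We show that latent heat appears at the next even degree.

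Take a selector of two qubits, and the strings
\[
 (P_1,\dots,P_6)=(\sigma_1^z,\ \sigma_1^x\sigma_2^x,\ \sigma_2^z,\ \sigma_2^x,\ \sigma_1^z\sigma_2^z,\ \sigma_1^x).
\]
Two of them anticommute exactly when their indices are adjacent modulo $6$. Let $M$ be the $3$-local Hamiltonian \eqref{eq:star} with
\[
 (b_j^2,w_j)=(2+2\eps,1)\ \text{ for odd }j,\qquad(b_j^2,w_j)=(1,2)\ \text{ for even }j.
\]
To get a quartic Majorana Hamiltonian $\widetilde M$, replace $P_j$ by $i\chi_j\chi_{j+1}$, with indices modulo $6$, and replace each $\sigma^z_{j,l}$ by $i\chi_{j,l}\chi_{j,l}'$ for two new generators.

\begin{theorem}\label{thm:syk}
For every sufficiently small fixed $\eps>0$, the limit
\[
 f(\beta)=\lim_{N\to\infty}\F(\beta M)/N=\lim_{N\to\infty}\F(\beta\widetilde M)/N
\]
exists, and it is not differentiable at some $\beta\in(\sqrt\eps,\sqrt{3\eps})$.
\end{theorem}

The reason is that the selector has two separated kinds of optimal state. Let $W\subseteq\R^6$ be the set of vectors $u=(\Tr\omega P_j)_{j\le6}$.

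\begin{lemma}\label{lem:hex}
Every $u\in W$ has $|u|^2\le3$. Equality holds exactly when $u\odot u$ is the indicator of the odd indices or of the even indices, and both cases occur.
\end{lemma}

\begin{proof}
The squared expectations of all fifteen non-identity strings sum to $4\Tr\omega^2-1\le3$. If $|u|^2=3$, it follows that $\omega^2=\omega$ and $\omega=\frac14(I+\sum_ju_jP_j)$.

In the expansion of $\omega^2$, products of adjacent strings cancel. The product of two distinct strings of the same parity is the third of that parity. The three products $P_jP_{j+3}$ are, up to sign, distinct strings outside $\{I,P_1,\dots,P_6\}$. Comparing their coefficients in $\omega^2=\omega$ gives $u_ju_{j+3}=0$ for $j=1,2,3$. Hence exactly three $u_j$ are nonzero, and they equal $\pm1$. No two of them are adjacent, by anticommutation, so their indices have the same parity. Product eigenstates of $\sigma^z$ and of $\sigma^x$ realize the two cases.
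\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syk}]
Expand the normalized trace of $e^{\beta M}$ or $e^{\beta\widetilde M}$ into words in the terms $(j,l)$. Each term has its own qubit or pair of generators, so a word is traceless unless every term occurs an even number of times. In that case the word is $\pm I$, with a sign determined by the commutation relations. These are the same in both models, so their free energies agree. The limit exists by \eqref{eq:starlimit}.

Put $\beta^2=\eps\tau$ with $\tau\in[1,3]$. Then $f(\beta)/\beta^2=\max_{u\in W}V(\tau,u)$, where $V(\tau,u)=\beta^{-2}\sum_jw_j\phi(\beta b_ju_j)$. Let $q(u)=\sum_{j\text{ odd}}u_j^4+\frac12\sum_{j\text{ even}}u_j^4$. By \eqref{eq:phi}, uniformly in $\tau$ and $u$,
\[
 V(\tau,u)=|u|^2+\eps\Big(\sum_{j\text{ odd}}u_j^2-\tau q(u)\Big)+O(\eps^2),\qquad
 \partial_\tau V(\tau,u)=-\eps q(u)+O(\eps^2).
\]
Every maximizer thus has $|u|^2\ge3-O(\eps)$. By Lemma~\ref{lem:hex} and compactness, $u\odot u$ is then within $o(1)$ of one of the two indicators as $\eps\to0$, uniformly in $\tau$. In particular $q(u)$ is within $o(1)$ of $3$ or $3/2$, and
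\[
 v(\tau):=\eps^{-1}\Big(\max_{u\in W}V(\tau,u)-3\Big)=\max\Big(3-3\tau,\,-\frac{3\tau}2\Big)+o(1).
\]
At any $\tau\in(1,3)$ where $v$ is differentiable, $v'(\tau)=\eps^{-1}\partial_\tau V(\tau,u)$ for every maximizer $u$. So $v'(\tau)$ is within $o(1)$ of $-3$ or $-3/2$. However $(v(3)-v(1))/2=-9/4+o(1)$. For small $\eps$, the mean value theorem shows that the continuous function $v$ is not differentiable everywhere on $(1,3)$. The same then holds for $f$ on $(\sqrt\eps,\sqrt{3\eps})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACKK} E.~R. Anschuetz, C.-F. Chen, B.~T. Kiani, and R.~King. Strongly interacting fermions are non-trivial yet non-glassy. arXiv:2408.15699, 2024.

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Legendre structure of the Parisi formula. \emph{Communications in Mathematical Physics}, 348, 2016.

\bibitem{BBRV} S.~Bandyopadhyay, P.~O. Boykin, V.~Roychowdhury, and F.~Vatan. A new proof for the existence of mutually unbiased bases. \emph{Algorithmica}, 34, 2002.

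\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.

\bibitem{Bov} A.~Bovier. \emph{Statistical Mechanics of Disordered Systems}. Cambridge University Press, 2006.

\bibitem{BGKT} S.~Bravyi, D.~Gosset, R.~K\"onig, and K.~Temme. Approximation algorithms for quantum many-body problems. \emph{Journal of Mathematical Physics}, 60, 2019.

\bibitem{CT} R.~Y. Chen and J.~A. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. \emph{Electronic Journal of Probability}, 19, 2014.

\bibitem{Der} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.

\bibitem{Gol} Y.~Y. Goldschmidt. Solvable model of the quantum spin glass in a transverse field. \emph{Physical Review B}, 41, 1990.

\bibitem{HS} M.~B. Hastings and A.~Schmidhuber. On the complexity of redundancy-free quantum Hamiltonians. arXiv:2610.03697, 2026.

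\bibitem{JKMN} Z.~Jiang, A.~Kalev, W.~Mruczkiewicz, and H.~Neven. Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning. \emph{Quantum}, 4:276, 2020.

\bibitem{Lin} G.~Lindblad. Expectations and entropy inequalities for finite quantum systems. \emph{Communications in Mathematical Physics}, 39, 1974.

\bibitem{MT} M.~Madiman and P.~Tetali. Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem{MW} C.~Manai and S.~Warzel. Generalized random energy models in a transversal magnetic field: free energy and phase diagrams. arXiv:2007.03290, 2020.

\bibitem{Sel} M.~Sellke. Free energy subadditivity for symmetric random Hamiltonians. arXiv:2208.11279, 2022.

\bibitem{TFKW} M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. \emph{New Journal of Physics}, 15, 2013.

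\end{thebibliography}

\end{document}
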